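# Learning a Choquet integral with its utility functions: what can finitely many comparisons tell?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Choquet integral model on finite sets of alternatives when neither the capacity nor the partial utility functions are known. Call a capacity *regular* if it is strictly monotone and does not split additively over two groups of criteria. Almost every capacity is regular. For every number $n\ge2$ of criteria, we prove that a set of regular capacities is the set of all capacities compatible with some finite list of comparisons if and only if it is semialgebraic over $\mathbb Q$. In a neighbourhood of almost every capacity, the list can be taken to be a complete ranking of a finite product set. Deciding whether a complete ranking is representable is NP-complete for each fixed $n\ge 2$, even without ties. For lists of comparisons with unbounded $n$, the problem is complete for the existential theory of the reals.

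## 1 Introduction

The Choquet integral has passed from decision under uncertainty [17] to multi-criteria decision aid [10], and then to machine learning [19]. It compares the utilities of different criteria with each other, so these must lie on a common scale. Bouyssou, Couceiro, Labreuche, Marichal and Mayag [3] argued that this scale should be learnt together with the capacity. They gave two finite examples that the resulting model cannot represent, and raised the problem of characterizing it entirely.

For rich sets of alternatives, characterizations have since been given by Timonin [20] and, at the level of the overall utility function, by Labreuche [12]. Their structural assumptions (solvability and density in [20]) exclude finite data. For finite data there are heuristic and gradient-based methods [1, 5, 9], and the problem is known to be non-convex [21]. To our knowledge, neither its complexity nor the possible forms of its solution set had been determined. We treat both aspects.

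The first aspect is the set of capacities that agree with the data. It is a convex polyhedron when the utilities are fixed. When they are learnt, we show that a set of regular capacities arises in this way exactly when it is a finite union of sets defined by polynomial equations and inequalities with integer coefficients (Theorem 1, Section 3). Strict comparisons yield exactly the open sets of this kind. Near almost every capacity, all these sets already arise from complete rankings (Theorem 2, Section 4). Section 6 draws consequences for identification and for Shapley values.

The second aspect is the characterization problem on finite sets. The additive model is characterized there by Scott's cancellation conditions [18], and the Sugeno integral by finitely many axioms [4]. We prove that recognizing the rankings representable by a Choquet integral is NP-complete, already with two criteria (Theorem 3, Section 5). So, unless NP = coNP, neither kind of characterization exists for this model. For lists of comparisons with an unbounded number of criteria, the problem is $\exists\mathbb R$-complete (Theorem 4).

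We start from Example 1 of [3], in which a violation of the Thomsen condition forces the ranges of two utility functions to overlap. Failures of cancellation play a similar role in [20]. Theorems 1 and 2 are universality theorems in the tradition of Mnëv [14]. Hardness results for other preference models appear in [7, 15]. The masking in Section 4 is inspired by the protection of circuits against probing [11].

## 2 Preliminaries

### 2.1 The Choquet integral

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *capacity* is a monotone function $\mu:2^N\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(N)=1$. We view it as a point of $\mathbb R^{2^n-2}$. For $z\in\mathbb R^n$, put $\gamma_N(z)=\min z$, and put $\gamma_A(z)=(\min_A z-\max_{N\setminus A}z)^+$ for $\emptyset\ne A\ne N$. Then $z$ and its Choquet integral are given by

$$z=\sum_{A\neq\emptyset}\gamma_A(z)\mathbf 1_A,\qquad C_\mu(z)=\sum_{A\ne\emptyset}\gamma_A(z)\,\mu(A).\tag{1}$$

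We also have

$$C_\mu(z)-C_\mu(z')=\int_{\mathbb R}\big[\mu(\{i:z_i>\theta\})-\mu(\{i:z'_i>\theta\})\big]\,d\theta.\tag{2}$$

The function $C_\mu$ is nondecreasing and 1-Lipschitz for the maximum norm, and $C_\mu(\alpha z+\beta\mathbf 1_N)=\alpha C_\mu(z)+\beta$ for $\alpha\ge0$.

Write $\Delta_i\mu(K)=\mu(K\cup\{i\})-\mu(K)$ for $i\notin K$, and $\Delta_{ij}\mu(K)=\Delta_i\mu(K\cup\{j\})-\Delta_i\mu(K)$ for distinct $i,j\notin K$. The integral is a weighted sum once the order of the coordinates is fixed. This gives two facts.

**(F1)** On the set $\{z:\min_Az\ge\max_{N\setminus A}z\}$, $C_\mu(z)$ is a function of $z_A$ plus a function of $z_{N\setminus A}$. For $A=\{1\}$ we write it as $\lambda z_1+G(z_{-1})$, where $\lambda=\mu(\{1\})$. The function $G$ is positively homogeneous, and adding $\beta$ to all its arguments adds $(1-\lambda)\beta$ to its value.

**(F2)** Fix the coordinates in $K\subseteq N\setminus\{i,j\}$ at $H>0$, and the remaining coordinates other than $i,j$ at $-H$. For $|z_i|,|z_j|\le H$,
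$$C_\mu(z)=\text{constant}+\Delta_i\mu(K)\,z_i+\Delta_j\mu(K)\,z_j+\Delta_{ij}\mu(K)\min(z_i,z_j).$$

### 2.2 Regular capacities

Join $i$ and $j$ by an edge if $\Delta_{ij}\mu(K)\ne0$ for some $K$. We call $\mu$ *connected* if this graph is connected. Otherwise there is a set $\emptyset\ne A\ne N$ with $\mu(B)=\mu(B\cap A)+\mu(B\setminus A)$ for all $B$. In that case, by (2), $C_\mu$ is a function of $z_A$ plus a function of $z_{N\setminus A}$ on all of $\mathbb R^n$. Connectedness is also the condition behind the uniqueness of the capacity in [20].

A capacity is *regular* if it is connected and strictly monotone, that is, all $\Delta_i\mu(K)$ are positive. Then $C_\mu$ is strictly increasing in each coordinate. Regular capacities form an open subset of $\mathbb R^{2^n-2}$ that contains almost every capacity.

### 2.3 Compatible capacities

A *preferential information* $\mathcal P$ consists of finite sets of levels $X_1,\dots,X_n$ and a list of statements $x\succ x'$ or $x\sim x'$ between alternatives of $X=X_1\times\dots\times X_n$. No order on the $X_i$ is prescribed. We call $\mathcal P$ *strict* if it uses only $\succ$. A weak order on $X$ is the special case in which all pairs are compared.

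A *representation* of $\mathcal P$ is a capacity $\mu$ together with functions $u_i:X_i\to\mathbb R$ such that
$$V(x)=C_\mu(u_1(x_1),\dots,u_n(x_n))$$
satisfies $V(x)>V(x')$ for each statement $x\succ x'$, and $V(x)=V(x')$ for each statement $x\sim x'$. We then call $\mu$ *compatible* with $\mathcal P$. The set of all compatible capacities, regular or not, is denoted by $\mathcal K(\mathcal P)$. We write $u(x)$ for the vector of utilities of $x$.

Throughout, *semialgebraic* means semialgebraic over $\mathbb Q$: a finite union of sets $\{p=0,\ q_1>0,\dots,q_m>0\}$, where the polynomials have integer coefficients. We use two classical results. Projections of semialgebraic sets are semialgebraic (Tarski–Seidenberg, see [2]). An open semialgebraic set has a description of the above form without equations (the finiteness theorem [6]).

## 3 Lists of comparisons: which sets of capacities do they define?

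We first express inequalities between utilities of different criteria, and then linear relations between overall values. Together they allow us to compute with the unknown capacity.

### 3.1 Comparing utilities across criteria

Let $b^-,b^+$ be alternatives. To *put $a$ below $a'$*, for $a,a'\in X_i$, is to add the statement $(a',b^-_{-i})\succ(a,b^-_{-i})$. This statement always implies $u_i(a)<u_i(a')$, and is equivalent to it when $\mu$ is regular.

The *bridge* from $b^-$ to $b^+$ is the following strict information. Let $v^0=b^-$ and $v^n=b^+$, and let $v^1,\dots,v^{n-1}$ be alternatives made of fresh levels. For every $k\in\{1,\dots,n\}$ and every $\emptyset\ne A\ne N$, take tuples $p,q,r$ of fresh levels on $A$ and tuples $p',q',r'$ of fresh levels on $N\setminus A$. On each criterion $i$, put these levels above $v_i^{k-1}$ and below $v^k_i$. Then state

$$(p,q')\succ(q,p'),\qquad (q,r')\succ(r,q'),\qquad (r,p')\succ(p,r').\tag{3}$$

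**Lemma 1** *(i) In every representation of the bridge, $\mu$ is connected and $\max u(b^-)<\min u(b^+)$.*

*(ii) If $\mu$ is regular, any utilities of the two ends satisfying this inequality extend to a representation of the bridge.*

**Proof:** (i) Suppose that, on the six alternatives in (3), $V$ is a function of the levels on $A$ plus a function of the others. Summing the three inequalities gives $0>0$. Hence $\mu$ is connected and, by (F1),
$$\min_Au(v^{k-1})<\max_{N\setminus A}u(v^k)\quad\text{for all }k\text{ and }A.\tag{4}$$
Let $A_k=\{i:u_i(v_i^k)>\max u(b^-)\}$. Each $u_i(v^k_i)$ increases strictly with $k$, so $\emptyset\neq A_1\subseteq A_2\subseteq\cdots$. If $k\ge2$ and $A_{k-1}\ne N$, then (4) with $A=A_{k-1}$ shows that $A_k\ne A_{k-1}$. Thus $A_n=N$.

(ii) Take for $u(v^1),\dots,u(v^{n-1})$ increasing constant vectors strictly between the ends. A positive affine map moves any solution of (3) into any given open interval. So it suffices to solve (3) for each $A$.

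Choose $i\in A$, $j\notin A$ and $K$ with $\Delta:=\Delta_{ij}\mu(K)\ne0$. Fix the other coordinates as in (F2), with $H$ large. Up to a constant, the integral is
$$\alpha z_i+\beta z_j+\Delta\min(z_i-z_j,0),$$
where $\alpha=\Delta_i\mu(K)>0$ and $\beta=\Delta_j\mu(K\cup\{i\})>0$. On criterion $i$, give $p,q,r$ the utilities $0,\beta,2\beta$. On criterion $j$, give $p',q',r'$ the utilities $m-2\alpha,m-\alpha,m$, where $m=\min(\alpha,\beta)$.

The linear part takes equal values on the two sides of each comparison in (3), and only $(p,r')$ has $z_i<z_j$. So the first two comparisons are ties and the third is not. After exchanging $p$ with $r$ and $p'$ with $r'$ if necessary, the third has the required direction. Slightly lowering the utilities of $p'_j$ and $r_i$ then makes all three hold. ■

### 3.2 Comparing sums of overall values

Let $\triangleright$ stand for $>$ or $=$. Between alternatives it is read as $\succ$ or $\sim$ respectively. We wish to impose a *balanced constraint*

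$$\sum_{r=1}^RV(x^r)\ \triangleright\ \sum_{r=1}^RV(\tilde x^r).\tag{5}$$

By adding equal terms to both sides we may assume $R\ge3$.

Consider the directed *torus* with vertex set $(\mathbb Z/R\mathbb Z)^2$, horizontal arcs $(a,b)\to(a+1,b)$ and vertical arcs $(a,b)\to(a,b+1)$. Arcs leaving a diagonal vertex $(r,r)$ are *special*, and the others are *ordinary*. No two special arcs are consecutive. Since $R\ge3$, at most one special arc enters any vertex.

An *$s$-label* is a fresh level of criterion 1. A *$t$-label* is a tuple of fresh levels of criteria $2,\dots,n$. Each horizontal arc has its own $s$-label at its head, and each vertical arc has its own $t$-label at its head. An ordinary arc has the same label at its tail. A special arc $e$ has a fresh label of the other kind at its tail, so it carries an alternative $(s_e,t_e)$.

Each vertex $v$ thus has head labels $s_v^{\rm in},t_v^{\rm in}$ and tail labels $s_v^{\rm out},t_v^{\rm out}$. We state

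$$\begin{aligned}
(s_v^{\rm in},t_v^{\rm out})&\ \triangleright\ (s_v^{\rm out},t_v^{\rm in})&&\text{for every vertex }v,\\
x^r&\ \triangleright\ (s_e,t_e)&&\text{for the horizontal arc }e\text{ leaving }(r,r),\\
(s_e,t_e)&\ \triangleright\ \tilde x^r&&\text{for the vertical arc }e\text{ leaving }(r,r).
\end{aligned}\tag{6}$$

We also use a bridge on fresh levels, called the *guard*, which may be shared by several tori. We put every $s$-label above its upper end, and every level of a $t$-label below its lower end.

Levels belonging to labels are called *new*, and all others *old*. The *slack* of a statement or constraint is the value of its left side minus that of its right side. A *circulation* is a real function on the arcs whose inflow equals its outflow at every vertex. Constant functions are circulations.

**Lemma 2** *(i) Every representation of these statements satisfies (5).*

*(ii) Let $\mu$ be regular and let utilities of the old levels be given. Prescribe slacks for the statements (6), with total equal to the slack of (5). Then there is a function $\pi_0$ on the labels with the following property. Let $f$ be any circulation with sufficiently large values, and let $\pi$ be obtained from $\pi_0$ by adding $f(e)$ to the labels of each arc $e$. The utilities*
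$$u_1(s)=\pi(s)/\lambda,\qquad u_i(t_i)=-\pi(t)/(1-\lambda)\quad(i\ge2)\tag{7}$$
*realize the prescribed slacks. They place the $s$-labels above, and the $t$-labels below, all old levels.*

**Proof:** (i) By Lemma 1 applied to the guard, and by (F1), we have $V(s,t)=\pi(s)-\pi(t)$, where $\pi(s)=\lambda u_1(s)$ and $\pi(t)=-G(u(t))$. The slack at $v$ is therefore
$$\pi(s_v^{\rm in})+\pi(t_v^{\rm in})-\pi(s_v^{\rm out})-\pi(t_v^{\rm out}).$$
Sum this over $v$. Ordinary arcs cancel. A special arc contributes $V(s_e,t_e)$ if it is horizontal, and $-V(s_e,t_e)$ if it is vertical. So the slacks of (6) add up to the slack of (5).

(ii) The slacks on the last two lines of (6) fix the difference between the head and tail values of each special arc. The vertex slacks then prescribe inflow minus outflow for the tail values. These prescriptions sum to zero, by the assumption on the total. As the torus is connected, they have a solution $\pi_0$. Adding a circulation preserves all these equations. When $f$ is large, the utilities (7) lie beyond the old ones, and (F1) gives $V(s,t)=\pi(s)-\pi(t)$. ■

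### 3.3 Computing with the capacity

A *program* $\Pi$ is a finite system of constraints on real variables $y_k$, each of the form
$$\sum_{r=1}^RC_\mu(Y^r)\ \triangleright\ \sum_{r=1}^RC_\mu(\tilde Y^r),$$
where the $Y^r$ and $\tilde Y^r$ are $n$-tuples of variables. A single variable is an admissible term, since $y=C_\mu(y,\dots,y)$. For a given $\mu$, the set of solutions is invariant under positive affine maps. The program is *strict* if it has no equation.

We associate with $\Pi$ an information $\mathcal P(\Pi)$. A variable is *local* if it occurs in only one position $i$ of the tuples. It then receives a single level of $X_i$. Every other variable receives a *cluster* of fresh levels, as follows.

- If $\Pi$ is strict, the cluster is a bridge. In position $i$, the variable is replaced by $b_i^-$ on left sides and by $b^+_i$ on right sides.
- Otherwise, the cluster consists of alternatives $l,d,h$ with bridges from $l$ to $d$ and from $d$ to $h$. In position $i$, the variable is replaced by $d_i$. For all $i\ne j$ and $K\subseteq N\setminus\{i,j\}$, we add the balanced constraint
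$$V(d_i,l_j)+V(h_i,d_j)=V(d_i,d_j)+V(h_i,l_j).\tag{8}$$
Here the omitted coordinates are those of $h$ on $K$ and those of $l$ elsewhere.

All constraints are now of the form (5). We impose each by its own torus, with one common guard.

**Proposition 1** *If $\mu\in\mathcal K(\mathcal P(\Pi))$, then $\mu$ is connected and $\Pi$ is solvable for $\mu$. Conversely, every regular $\mu$ for which $\Pi$ is solvable belongs to $\mathcal K(\mathcal P(\Pi))$. The information $\mathcal P(\Pi)$ is strict if $\Pi$ is, and is computable in time polynomial in $2^n$ and the size of $\Pi$.*

**Proof:** Take a representation. The guard makes $\mu$ connected, and all balanced constraints hold by Lemma 2. Give each local variable the utility of its level.

If $\Pi$ is strict, give every other variable a value between $\max u(b^-)$ and $\min u(b^+)$. Compared with the balanced constraints, left sides can only increase and right sides can only decrease. So $\Pi$ is satisfied.

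Otherwise, Lemma 1 and (2) show that the slack of (8) is $\Delta_{ij}\mu(K)\,(u_j(d_j)-u_i(d_i))^+$. As $\mu$ is connected, $u(d)$ is constant. Taking this constant as the value of the variable solves $\Pi$.

Conversely, let $y$ solve $\Pi$ for a regular $\mu$. In the strict case, give the ends of the cluster of $y_k$ the constant utilities $y_k\mp\eta$, with $\eta>0$ small. In the other case, give $l,d,h$ the constant utilities $y_k-1,y_k,y_k+1$. The balanced constraints hold. Complete the bridges by Lemma 1(ii). Complete the tori by Lemma 2(ii), dividing each total slack equally among the statements. The last assertion follows from the construction. ■

Put $D(\mu)=\sum_{i<j}\sum_K\Delta_{ij}\mu(K)^2$, which is positive for connected $\mu$. Define
$$v\wedge w=D(\mu)\min(v,w),\qquad v\vee w=D(\mu)\max(v,w).$$
An *expression* is a circuit built from variables and $0$ by means of $+$, $-$, $\wedge$, $\vee$ and multiplication by the numbers $\mu(A)$. In particular, an expression can be multiplied by any integer polynomial in $\mu$.

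**Lemma 3** *A finite system of conditions $E>0$ and $E=0$ on expressions can be converted into a program that is solvable for exactly the same capacities. The program is strict if the system has no equation. The conversion takes time polynomial in $2^n$ and the size of the system.*

**Proof:** We first reduce to the operations $+$, $-$ and $C_\mu$, using an extra variable $H$. If $H>|w|$, then
$$\mu(A)\,w=C_\mu((w+H)\mathbf 1_A)-C_\mu(H\mathbf 1_A).$$
If $H>|v|,|w|$ and $F(v,w)$ denotes the integral in (F2), then
$$\Delta_{ij}\mu(K)\min(v,w)=F(v,w)-F(0,0)-\Delta_i\mu(K)v-\Delta_j\mu(K)w.$$
Multiplying by $\Delta_{ij}\mu(K)$ and summing gives $v\wedge w$, and $v\vee w=-((-v)\wedge(-w))$. At each use of these identities, add the conditions $H\pm w>0$ for each argument $w$. By induction along the circuit, these conditions ensure that all values are correct. They hold for large $H$.

For an equation, now introduce one variable and one defining equation per gate. For $E>0$, introduce a lower and an upper variable per gate, the inputs serving as their own bounds. Require the lower variable to be strictly less than the gate's operation applied to the lower bounds of its arguments, using the upper bound for a subtracted argument. Treat the upper variable symmetrically. Require the lower variable of the output to be positive. By monotonicity these conditions imply $E>0$. By continuity they can be met whenever $E>0$.

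Finally, replace $0$ by a variable $y_0$, and balance each constraint with copies of $y_0$. Any solution can be translated so that $y_0=0$. ■

### 3.4 The characterization

**Theorem 1** *Let $n\ge2$ and let $S$ be a set of regular capacities.*

*(i) $S=\mathcal K(\mathcal P)$ for some preferential information $\mathcal P$ if and only if $S$ is semialgebraic.*

*(ii) $S=\mathcal K(\mathcal P)$ for some strict $\mathcal P$ if and only if $S$ is open and semialgebraic.*

**Proof:** The representations $(\mu,u)$ of $\mathcal P$ form a semialgebraic set, whose projection is $\mathcal K(\mathcal P)$. Strict statements survive small changes of $\mu$. This proves necessity.

Conversely, let $S=\bigcup_a\{p_a=0,\ q_{a1}>0,\dots,q_{am}>0\}$. Consider the following system in variables $e$ and $y_a$:
$$e>0,\qquad y_a\wedge\big(p_a(\mu)^2e\big)=0\ \text{ for all }a,\qquad\bigvee_a\big(y_a\wedge q_{a1}(\mu)e\wedge\dots\wedge q_{am}(\mu)e\big)>0.$$
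Let $\mu$ be connected. In any solution, some $a$ has $y_a>0$ and all $q_{ab}(\mu)>0$. The equation then forces $p_a(\mu)=0$, so $\mu\in S$. If $\mu$ lies in the $a$-th piece of $S$, we obtain a solution by taking $e=y_a=1$ and the other variables zero.

So a connected $\mu$ makes the system solvable exactly when $\mu\in S$. Lemma 3 and Proposition 1 give $\mathcal P$ with $\mathcal K(\mathcal P)=S$. If $S$ is open, the finiteness theorem allows us to omit the equations, and $\mathcal P$ is strict. ■

Connectedness cannot be dropped. If a strictly monotone additive capacity is compatible with $\mathcal P$, then so is every strictly monotone capacity. To see this, rescale the $u_i$ to compensate for the change of weights, and shift them so that their ranges are disjoint.

## 4 Complete rankings

An axiomatization concerns a weak order on all of $X$. Such an order could reveal the values of the variables of a program. We now hide these values, so that a single ranking serves for all solutions.

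### 4.1 The neighbourhood of a generic capacity

Call $\mu_0$ *generic* if the numbers $\mu_0(A)$, $A\ne\emptyset$, are linearly independent over $\mathbb Q$. Almost every capacity is generic, and generic capacities are regular. Fix such a $\mu_0$.

For each of the two kinds of cluster, choose utilities representing its bridges under $\mu_0$, with $u(d)=0$ for the second kind. The statements involved are strict. So, after perturbing and scaling, we may assume that these utilities are integers, and that distinct levels of a criterion have distinct utilities. We call them the *shape* of the cluster. Let $c\ge2$ bound their absolute values.

Let $U$ be the set of regular capacities $\mu$ such that:

- the two shapes represent their bridges under $\mu$;
- every sum $\sum_{A\ne\emptyset}k_A\mu(A)$ with integers $|k_A|\le4c$ has the same sign as at $\mu_0$.

Then $U$ is an open neighbourhood of $\mu_0$, and it does not depend on any program.

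**Lemma 4** *Let $\xi\ne\xi'$ be vectors in $\mathbb Z[T]^n$ with coefficients of absolute value at most $c$, and let $\mu\in U$. For large real $T$, the difference $C_\mu(\xi(T))-C_\mu(\xi'(T))$ is a nonzero polynomial of degree $\max_i\deg(\xi_i-\xi_i')$. The sign of its leading coefficient does not depend on $\mu$.*

**Proof:** For large $T$ the order of the coordinates is fixed. So $\delta_A=\gamma_A(\xi)-\gamma_A(\xi')$ is an integer polynomial with coefficients bounded by $4c$. By (1), the difference equals $\sum_A\delta_A\mu(A)$. Its coefficients have the same signs as at $\mu_0$, so by genericity its degree is $\max_A\deg\delta_A$. This is at least the stated degree because $\xi-\xi'=\sum_A\delta_A\mathbf 1_A$. It is at most that degree because $C_\mu$ is Lipschitz. ■

### 4.2 Hiding the variables

Given a program $\Pi$, we define a program $\Pi^*$. It has a variable $o$, variables $a_k,a_k'$ for each $y_k$, and variables $w_{\nu1},\dots,w_{\nu n},w'_\nu$ for each occurrence $\nu$ of a term in $\Pi$. Write $\langle y\rangle_i$ for the integral of the tuple with $y$ in position $i$ and $o$ elsewhere. The constraints are as follows.

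(a) $\langle y\rangle_i>o$ for each $i$ and each $y$ among the $a_k,a'_k,w'_\nu,w_{\nu i}$.

(b) If $\nu$ is on the left of a constraint with symbol $\triangleright$ and has $y_k$ in position $i$, then
$$\langle a_k\rangle_i+2\langle w'_\nu\rangle_i\ \triangleright\ \langle w_{\nu i}\rangle_i+2\langle a'_k\rangle_i.$$
If $\nu$ is on the right, the two sides are exchanged.

(c) For each constraint of $\Pi$, writing $w_\nu=(w_{\nu1},\dots,w_{\nu n})$,
$$\sum_{\nu\text{ left}}C_\mu(w_\nu)+2\sum_{\nu\text{ right}}w'_\nu\ \triangleright\ \sum_{\nu\text{ right}}C_\mu(w_\nu)+2\sum_{\nu\text{ left}}w'_\nu.$$

The local variables of $\Pi^*$ are exactly the $w_{\nu i}$, and $\Pi^*$ is strict if $\Pi$ is.

**Lemma 5** *(i) If $\Pi^*$ is solvable for $\mu$, then so is $\Pi$.*

*(ii) If $\Pi$ is solvable for a regular $\mu$, there are numbers $y_k,y_{\nu i}$ such that*
$$o=0,\quad a'_k=g_k,\quad a_k=2g_k+y_k,\quad w'_\nu=g_\nu,\quad w_{\nu i}=2g_\nu+y_{\nu i}\tag{9}$$
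*solves $\Pi^*$ for all sufficiently large $g_k,g_\nu$. The slacks of (b) and (c) do not depend on the $g_k,g_\nu$.*

**Proof:** (i) Constraint (a) implies $y>o$ and $\mu(\{i\})>0$, so $\langle y\rangle_i=o+\mu(\{i\})(y-o)$. Put $y_k=a_k-2a_k'$ and $y_{\nu i}=w_{\nu i}-2w'_\nu$. Then (b) says $y_k\triangleright y_{\nu i}$ on the left and $y_{\nu i}\triangleright y_k$ on the right. Constraint (c) is the original constraint with arguments $y_{\nu i}$. By monotonicity, the $y_k$ solve $\Pi$.

(ii) Take a solution $(y_k)$. In equations, set $y_{\nu i}=y_k$. In strict constraints, set $y_{\nu i}=y_k-\eta$ on the left and $y_{\nu i}=y_k+\eta$ on the right, with $\eta>0$ small. On substituting (9), the $g$'s cancel in (b) and (c), and (a) holds when they are large. ■

The new levels will be hidden by large circulations. The next lemma lists the short relations that these circulations leave visible.

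**Lemma 6** *Let $\chi$ be a nonzero integer function on the arcs of a disjoint union of tori. Suppose that $\chi$ is orthogonal to all circulations and that $\sum_e|\chi(e)|\le4$. Then, up to sign, $\chi$ equals $1$ on the two arcs entering some vertex, $-1$ on the two arcs leaving it, and $0$ elsewhere.*

**Proof:** Orthogonality means that $\chi(e)=\omega(\text{head of }e)-\omega(\text{tail of }e)$ for some function $\omega$ on the vertices. Consider a torus on which $\omega$ is not constant. A row or column on which $\omega$ is not constant contains at least two arcs with $\chi\ne0$. So there are at most two such lines.

If all columns were constant, all $R\ge3$ rows would be nonconstant, and vice versa. Hence exactly one row and one column are nonconstant. Every other row meets every other column, so $\omega$ is constant outside the vertex where these two lines cross. The bound on $\sum|\chi|$ gives the result. ■

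### 4.3 One ranking for all solutions

**Proposition 2** *Fix $n$, $\mu_0$ and $U$. From a program $\Pi$ one can compute, in polynomial time, a sign $\sigma(x,x')\in\{-,0,+\}$ for every pair of alternatives in the product set of $\mathcal P(\Pi^*)$, with the following properties.*

*(i) If $\mu\in U$ and $\Pi$ is solvable for $\mu$, then $\mathcal P(\Pi^*)$ has a representation $(\mu,u)$ in which $V(x)-V(x')$ has sign $\sigma(x,x')$ for all $x,x'$.*

*(ii) If $\Pi$ is strict, then $\sigma(x,x')\ne0$ whenever $x\ne x'$.*

**Proof:** Let $\mu$ be as in (i). We construct $u$ from parameters chosen in this order: $M$ large, $\varepsilon>0$ small, $L$ large. They may depend on $\mu$ and on the solution. We then show that the signs do not.

*Old levels.* Regard the guard as one more cluster. Assign distinct powers $M,M^2,\dots,M^E$ to the guard and to the $g_k,g_\nu$. A level of the guard receives its power plus its shape value. A level of any other cluster receives the value (9) of its variable plus its shape value. A local level receives the value (9).

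All bridges hold, since $\mu\in U$. If $\Pi$ has an equation, the balanced constraints hold by Lemma 5, because $d$ has shape $0$. If $\Pi$ is strict, the shapes change each term by at most $c$. In that case we first multiply all $y_k,y_{\nu i}$ by a large factor, and the constraints again hold for large $M$.

Each old utility has the form $\xi(M)+\text{offset}$. Here $\xi\in\mathbb Z[T]$ depends only on the level and has coefficients bounded by $c$. The offset is $0$, $y_k$ or $y_{\nu i}$, and is constant on each cluster. Call the nonconstant part of $\xi$ the *position* of the level.

A cluster shares its position with no level outside it. Local levels with the same position belong to different criteria. So two distinct levels of one criterion either have different positions, or lie in one cluster and have different shape values.

*New levels.* In the tori of equations, all slacks are $0$. Number the statements (6) of the other tori $1,2,\dots$, and give statement $j$ the slack $j\varepsilon$. The one exception in each such torus is the statement at the off-diagonal vertex $(0,1)$. It takes the rest of the total, which is positive for small $\varepsilon$.

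Let $f_1,\dots,f_J$ be a basis of the circulations on the union of the tori, with entries in $\{0,\pm1\}$. The fundamental cycles of a spanning forest form such a basis. Apply Lemma 2(ii) with
$$f(e)=L^{J+1}+\sum_{j=1}^JL^jf_j(e).$$
This gives a representation of $\mathcal P(\Pi^*)$. We now determine the sign of $V(x)-V(x')$ for $x\ne x'$.

*Step 1: $x$ and $x'$ use the same new levels, possibly none.* These levels lie beyond all old ones. By (2), we can replace their utilities by $\pm M^{E+1}$ without changing $V(x)-V(x')$. Let $\xi\ne\xi'$ be the resulting polynomial vectors.

If the positions differ in some coordinate, the polynomial of Lemma 4 is nonconstant. For large $M$ it outweighs the offsets.

Otherwise, $x$ and $x'$ differ only inside clusters, so the integrand in (2) vanishes outside the ranges of the clusters. For large $M$, such a range contains no outside level, and the positions determine which outside levels lie above it. An offset merely translates the whole cluster. Hence $V(x)-V(x')=C_\mu(\xi(M))-C_\mu(\xi'(M))$.

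In both cases Lemma 4 gives a nonzero sign that depends only on $x$ and $x'$.

*Step 2: the circulation separates $x$ from $x'$.* Let $e_i$ be the arc whose label contains $x_i$. If $x_i$ is old, put $e_i=*$ and $f(*)=0$. Define $e'_i$ likewise from $x'$. Let
$$\psi(x)=\big(L^{J+2},\ f(e_1)-f(e_2),\ \dots,\ f(e_1)-f(e_n)\big).$$
Its entries are polynomials in $L$ without constant term, with coefficients bounded by $2$. By (7) and (F1), as $L\to\infty$,
$$\begin{aligned}(1-\lambda)V(x)&=(1-\lambda)f(e_1)+G(-f(e_2),\dots,-f(e_n))+O(1)\\&=C_\mu(\psi(x))-\lambda L^{J+2}+O(1).\end{aligned}$$
If $\psi(x)\ne\psi(x')$ as polynomial vectors, Lemma 4 again gives a nonzero sign that depends only on $x$ and $x'$.

*Step 3: $\psi(x)=\psi(x')$.* Write $[e]$ for the indicator of the arc $e$, with $[*]=0$. For each $i\ge2$, the function
$$\chi_i=[e_1]+[e'_i]-[e_i]-[e'_1]$$
is orthogonal to all circulations. If $e_1=e_1'$, Lemma 6 forces $\chi_i=0$. Then $e_i=e'_i$ for all $i$. As an arc has at most one label of each kind, Step 1 applies.

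Suppose that $e_1\ne e_1'$. By Lemma 6, for each $i\ge2$ one of the following holds.

- ($\alpha$) We have $e_i=e_1$ and $e'_i=e'_1$. Each of $e_1,e_1'$ is then special or equal to $*$.
- ($\beta$) Up to exchanging $x$ and $x'$, the arcs $e_1,e'_i$ are the two arcs entering a vertex $v$, and $e_i,e_1'$ are the two arcs leaving it.

In ($\beta$), the arcs $e_1$ and $e'_1$ are consecutive, so they are not both special. Since $R\ge3$, they determine $v$, and hence $e_i$ and $e_i'$. So the same case holds for all $i\ge2$, with the same arcs.

In case ($\alpha$), each of $x,x'$ is either made of old levels or is the alternative $(s_e,t_e)$ of a special arc. By (6),
$$V(x)-V(x')=V(\hat x)-V(\hat x')+k\varepsilon,\tag{10}$$
where $\hat x,\hat x'$ are made of old levels and $k$ is an integer. All three depend only on $x$ and $x'$. If $\Pi$ is strict, then $k$ is $\pm j$, or $\pm j\pm j'$ with $j\ne j'$, so $k\ne0$.

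In case ($\beta$), we have $x=(s,t)$ and $x'=(s',t')$, with $s,t'$ on the arcs entering $v$. One of these arcs is ordinary and carries a single label. This forces $s=s_v^{\rm in}$ and $t'=t_v^{\rm in}$. If $t$ and $s'$ are the tail labels at $v$, then $V(x)-V(x')$ is the slack at $v$. It is zero in the torus of an equation and positive otherwise.

The only other possibility is that $v=(r,r)$ and that $t,s'$ are the head labels of the two special arcs leaving $v$. Then $V(x)-V(x')$ equals $V(\tilde x^r)-V(x^r)$ plus the slacks of $v$ and of these two arcs. This has the form (10), with $k>0$ if $\Pi$ is strict.

For small $\varepsilon$, the sign of (10) is given by Step 1 if $\hat x\ne\hat x'$, and is the sign of $k$ otherwise.

The rules in the three steps refer neither to $\mu$ nor to a solution, so they define $\sigma$ for every $\Pi$. They use only integer polynomials of polynomial degree and the finite table of signs that defines $U$. Since $n$ is fixed, the product set has polynomial size. ■

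**Theorem 2** *Let $n\ge2$. Every generic capacity has an open neighbourhood $U$ with the following property. For every semialgebraic $S\subseteq U$, there is a weak order $\succsim$ on a finite product set with $\mathcal K(\succsim)=S$. If $S$ is open, $\succsim$ can be taken to be a linear order.*

**Proof:** If $S=\emptyset$, take any linear order with $(a,x_{-1})\succ(a',x_{-1})$ and $(a',x'_{-1})\succ(a,x'_{-1})$. Otherwise, let $\Pi$ be the program for $S$ from the proof of Theorem 1. By Proposition 2, $\sigma$ defines a weak order that contains the statements of $\mathcal P(\Pi^*)$ and is compatible with every $\mu\in S$. It is linear if $\Pi$ is strict.

Conversely, a compatible capacity is connected and makes $\Pi$ solvable, by Proposition 1 and Lemma 5(i). So it lies in $S$. ■

## 5 Complexity of representability

### 5.1 The case of a fixed number of criteria

**Theorem 3** *For every fixed $n\ge2$, deciding whether a preferential information has a representation is NP-complete. It remains so for linear orders on the whole of $X$, given by listing the alternatives. The problem for linear orders is also NP-hard if the capacity is fixed to be any generic capacity.*

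**Proof:** Given a 3-SAT formula, write for each clause the condition $(\pm y_a)\vee(\pm y_b)\vee(\pm y_c)>0$, with minus signs for negated literals. For any connected $\mu$, this system is solvable exactly when the formula is satisfiable. Let $\Pi$ be the strict program given by Lemma 3, and compute $\sigma$. If $\sigma$ defines a linear order containing the statements of $\mathcal P(\Pi^*)$, output it. Otherwise, output a fixed non-representable linear order.

If the formula is satisfiable, every $\mu\in U$ is compatible with the output, by Proposition 2. If some capacity is compatible with the output, the formula is satisfiable, by Proposition 1 and Lemma 5(i). This proves both hardness claims.

For membership in NP, guess the order of the coordinates of $u(x)$ for each alternative $x$ that occurs. The conditions on $u$ become linear, with coefficients affine in $\mu$. By affine invariance, we may require $u\ge0$ and slack at least $1$ in the strict statements. The resulting polyhedron has a vertex if it is nonempty.

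Guess a nonsingular subsystem defining this vertex, and the sign of its determinant. Cramer's rule turns the conditions into polynomial equations and inequalities in the $2^n-2$ coordinates of $\mu$. They have polynomial degree and bit size, and can be computed by interpolation. With a fixed number of variables, such a system is decidable in polynomial time [2]. ■

A fixed finite list of first-order axioms on levels can be checked in polynomial time. So no such list characterizes the model on finite sets, unless P = NP. Scott's conditions [18] are infinite in number, but by Farkas' lemma a non-additive ranking always has a violation that can be written down and verified in polynomial time. Unless NP = coNP, no family of conditions with this property characterizes the Choquet integral model, even for two criteria.

### 5.2 The case of an unbounded number of criteria

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals.

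**Theorem 4** *When $n$ is part of the input, deciding whether a preferential information has a representation is $\exists\mathbb R$-complete, even if the information is strict.*

**Proof:** A problem belongs to $\exists\mathbb R$ if it has real certificates that a real RAM can verify in polynomial time [8]. As a certificate, take $u$ and the values of $\mu$ on $\emptyset$, on $N$, and on the at most $n$ sets needed in (1) for each alternative that occurs. Check the statements, the normalization, and monotonicity among these sets. The listed values then extend to a capacity by $\mu(B)=\max\{\mu(A):A\subseteq B,\ A\text{ listed}\}$.

For hardness, we use the $\exists\mathbb R$-complete problem of deciding whether strict inequalities $q_j(\tau_1,\dots,\tau_m)>0$ have a common real solution ([16], see [13, Proposition 3.5]). The $q_j$ are integer polynomials written as sums of monomials, with powers written as products.

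Take the least $n$ for which there are distinct sets $B,A_0,\dots,A_m\subseteq N$ of size $\lfloor n/2\rfloor$. Then $2^n$ is polynomial in $m$. Put $t_k=\mu(A_k)-\mu(B)$, and let $\tilde q_j(t_0,\dots,t_m)$ be the homogenization of $q_j$. Lemma 3 and Proposition 1 turn the system
$$e>0,\qquad t_0\,e>0,\qquad\tilde q_j(t_0,\dots,t_m)\,e>0\ \text{ for all }j$$
into a strict information in polynomial time. Integer coefficients are produced by repeated doubling.

A compatible capacity gives the solution $\tau_k=t_k/t_0$. Conversely, given a solution $\tau$, start from the regular capacity $A\mapsto(|A|/n)^2$. Add $\eta$ at $A_0$ and $\eta\tau_k$ at each $A_k$ with $k\ge1$. For small $\eta>0$, the result is regular and makes the system solvable, so it is compatible. ■

## 6 Consequences for the interpretation of the model

**Corollary 1** *A regular capacity is the only capacity compatible with some weak order on a finite product set if and only if all its values are algebraic numbers.*

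**Proof:** A singleton is semialgebraic exactly when its coordinates are algebraic. Apply Theorem 1, and complete the information to the weak order induced by any of its representations. ■

For instance, some weak order on a finite set $X_1\times X_2$ is representable only with $\mu(\{1\})=\mu(\{2\})=2^{-1/3}$.

The authors of [3] also recommend interpreting the model through the Shapley values $\phi_i(\mu)$. With fixed utilities, the compatible values of $\phi_i$ form an interval, because $\phi_i$ is linear. This is no longer true when the utilities are learnt.

**Corollary 2** *For every $n\ge2$ and every semialgebraic $I\subseteq(0,1)$, there is a preferential information $\mathcal P$ with $\{\phi_1(\mu):\mu\in\mathcal K(\mathcal P)\}=I$.*

**Proof:** Apply Theorem 1 to the set of regular capacities with $\phi_1\in I$. It remains to see that every value in $(0,1)$ is attained by a regular capacity. Take positive weights $\omega_i$ with sum $1$. For small $\eta>0$, the capacity $\mu(A)=\sum_{i\in A}\omega_i-\eta|A|(n-|A|)$ is regular. The perturbation is symmetric and vanishes on $\emptyset$ and $N$, so $\phi_1(\mu)=\omega_1$. ■

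## 7 Conclusion

For sets of regular capacities, being semialgebraic is the only restriction on what finitely many comparisons can express once the utilities are learnt. Near a generic capacity, complete rankings are just as expressive. The same construction shows that the characterization sought in [3] cannot be efficiently checkable on finite sets unless P = NP. The difficulty appears with two criteria, and it persists when a generic capacity is known in advance.

Three questions remain. We have not described the compatible sets that contain non-regular capacities. Theorem 2 is local, and we do not know whether every semialgebraic set of regular capacities comes from a single weak order. Finally, Theorem 4 uses incomplete information and unrestricted capacities, so it does not cover complete rankings or the 2-additive model.
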